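# Larger Energy Thresholds for Consensus of Multi-agent Systems with a Finite Communication Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents in $\mathbb R^m$ whose common communication weight is a nonincreasing, possibly discontinuous function of distance that vanishes beyond a fixed range. Jing, Zheng and Wang proved consensus when the initial interaction energy is less than $n-1$ times the energy of a broken link. We replace this bound by an explicit threshold depending on the initial state. It is never smaller, and it is strictly larger whenever the initial graph is connected. We deduce that continuous-time single integrators reach consensus if the energy of each individual agent is less than $n/2$ times that of a broken link. This admits total energies of order $n^2$ instead of $n$, and the constant $1/2$ is optimal for every weight. Larger thresholds are also proved for damped double integrators and for first-order discrete-time agents. The $n/2$ criterion extends to the former when they start at rest and the damping is strong, and to the latter when the step is small.

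**Index Terms.** Multi-agent systems, state-dependent connectivity, bounded confidence, opinion dynamics, rendezvous.

## I. Introduction

In many networked systems, two agents exchange information only while their states are close. The Hegselmann–Krause (H-K) opinion model [2] and the rendezvous of robots with limited sensing are standard examples. Links can break as such a system evolves, so it is important to know which initial states lead to consensus.

Convergence to clusters is well understood, even for discontinuous weights [3]–[5]. The variance and the interaction energy are the usual Lyapunov functions [3], [6], [7]. Conditions that guarantee a single cluster are more restrictive. One approach preserves individual links between agents that share many neighbors. It was used for step weights by Yang, Dimarogonas and Hu [8] and, for the scalar normalized H-K model, by Li [9]. A second approach uses the decay of convex functions of the opinions, as in [10] for the mean-field Deffuant model and in [11] for an asynchronous H-K model. A third changes the protocol so that connectivity is enforced [12].

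The work closest to ours is that of Jing, Zheng and Wang [1], which covers general weights in every dimension. Let $\alpha$ be the weight as a function of squared distance, let $R$ be the range, and put $\Phi(z)=\int_0^z\alpha(s)\,ds$. For continuous $\alpha$, Theorem 4 of [1] gives consensus of single integrators if

$$\sum_{i<j}\Phi\big(\|x_i(0)-x_j(0)\|^2\big)<(n-1)\,\Phi(R^2).\tag{1}$$

The left side has order $n^2$ terms, so (1) forces typical distances of order $n^{-1/2}$. The authors ask whether the right side can be enlarged, and whether discontinuous weights can be allowed in continuous time.

We answer both questions. No larger constant works in (1), but Theorem 1 gives a larger threshold computed from the initial state. From it we derive Theorem 2: for every nonincreasing weight of range $R$ and every dimension, continuous-time single integrators reach consensus if

$$\sum_{j}\Phi\big(\|x_i(0)-x_j(0)\|^2\big)<\frac n2\,\Phi(R^2)\qquad\text{for every } i.\tag{2}$$

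The form of (2) recalls Dirac's minimum degree condition for graphs [13]. The constant $1/2$ is optimal, even among connected initial graphs. Condition (2) allows links to break, and it covers states for which the decay of the energy and of convex functions does not exclude fragmentation (Section V). Theorem 1 contains both (1) and (2). Theorems 3–5 treat double integrators and first-order discrete time, with restrictions on the initial velocity, damping or step where (2) is used.

The main tool is an inequality that bounds the total variation of a weighted communication graph by the geometric mean of the energy drop and the variance drop. The Cauchy–Schwarz step behind it is analogous to the Modica–Mortola trick [14]. The restriction on cluster sizes in Lemma 1(iii) is a form of the convexity argument in [10]. To our knowledge, the inequality and criterion (2) are new.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $z_+=\max\{z,0\}$ and $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. An $n\times n$ matrix acts on $(\mathbb R^m)^n$ blockwise. We write $s_{ij}=\|x_i-x_j\|^2$. The vectors $p$ and $q$ are obtained from the positions $x$ and velocities $v$ by subtracting their averages.

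## II. Problem Formulation

### A. Preliminaries of Graph Theory

Agents $i$ and $j$ are linked if $s_{ij}<R^2$. For symmetric weights $0\le a_{ij}\le\alpha(0)$, the Laplacian $L$ satisfies $x^TLx=\sum_{i<j}a_{ij}s_{ij}$, and its eigenvalues lie in $[0,n\alpha(0)]$.

We use two standard facts. First, if a bounded measurable matrix $M(t)$ has nonnegative off-diagonal entries and zero row and column sums, then the transition matrix of $\dot z=M(t)z$ is doubly stochastic. Second, every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem).

### B. Systems and Consensus

The following is Assumption 4 of [1]. It is in force throughout.

*Assumption 1:* $\alpha:[0,\infty)\to[0,\infty)$ is nonincreasing, positive on $[0,R^2)$ and zero on $[R^2,\infty)$.

We consider three of the closed-loop systems of [1], with gains $k,h>0$:

$$\dot x=-Lx,\tag{3}$$

$$\dot x=v,\qquad \dot v=-kv-Lx,\tag{4}$$

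$$x(t+1)=x(t)-hLx(t).\tag{5}$$

In (5), $a_{ij}=\alpha(s_{ij})$. A solution of (3) or (4) is a locally absolutely continuous function on $[0,\infty)$ that satisfies the equation almost everywhere, for some measurable weights

$$a_{ij}=a_{ji}\in[\alpha(s_{ij}+),\alpha(s_{ij}-)],\qquad \alpha(0-):=\alpha(0).$$

This gives the classical solutions when $\alpha$ is continuous. In general it includes the Carathéodory, Krasovskii and Filippov solutions [15]. Our results hold for every solution.

Consensus means $p\to0$, together with $q\to0$ for (4). Systems (3) and (5) preserve the average, so for them it is average consensus.

### C. Useful Lemmas

Define

$$\Phi(z)=\int_0^z\alpha(s)\,ds,\qquad \Psi(z)=\int_0^z\sqrt{\alpha(s)}\,ds,\qquad \bar\Phi=\Phi(R^2),\qquad\bar\Psi=\Psi(R^2),$$

$$V=\sum_{i<j}\Phi(s_{ij}),\qquad W=\sum_{i<j}s_{ij}=n\|p\|^2,\qquad E_i=\sum_j\Phi(s_{ij}).$$

Let $V_0,W_0$ be the initial values. Then (1) reads $V_0<(n-1)\bar\Phi$, and (2) reads $\max_iE_i(0)<n\bar\Phi/2$.

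For $T\subset\mathcal V$ with $1\le|T|\le n-1$, put

$$N_T=\max\{|T|,n/2\}\,(n-|T|)\ \ge\ n-1,$$

$$C_T=\sum_{i\in T,\ j\notin T}\big(\bar\Psi-\Psi(s_{ij}(0))\big)+\sum_{i,j\in T,\ i<j}\Psi(s_{ij}(0)).$$

Thus $C_T$ measures how much the initial graph must change for $T$ to become an isolated cluster.

Let $\nu$ be the largest $l\in\{1,\dots,n-1\}$ such that some agent has $l$ other agents whose initial distances to it sum to at least $lR$. If there is no such $l$, that is, if the initial graph is complete, set $\nu=0$.

A state is *clustered* if each distance in it is either $0$ or at least $R$. A cluster is a maximal set of coinciding agents. The next three lemmas are proved in the Appendix.

**Lemma 1.** *Let $x^*$ be a clustered state with at least two clusters, and let $T$ be a largest cluster. Then:*

*(i) $V(x^*)\ge N_T\bar\Phi$ and $W(x^*)\ge N_TR^2$;*

*(ii) $C_T\le\sum_{i<j}|\Psi(s_{ij}^*)-\Psi(s_{ij}(0))|$;*

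*(iii) if $x^*=Px(0)$ with $P$ doubly stochastic, then $|T|\le\nu$.*

**Lemma 2.** *Along a solution of (3) or (4), for almost every $t$,*

$$\dot V=2p^TL\dot p,\qquad \sum_{i<j}\Big|\frac d{dt}\Psi(s_{ij})\Big|\le2\sqrt{n\,p^TLp}\;\|\dot p\|.$$

**Lemma 3.** *If $p\to p^*$ and $p^TLp\to0$ along a sequence of times, then $p^*$ is clustered.*

## III. Consensus of Continuous-time Multi-agent Systems

### A. An Enlarged Energy Threshold

In all thresholds, a quotient $a/b$ with $a\ge0$ and $b\le0$ is read as $0$ if $a=b=0$, and as $+\infty$ otherwise. With this convention, $y,b\ge0$ and $a\le yb$ imply $y\ge a/b$. For $\kappa\ge1$, define

$$\Theta_\kappa=\min_{1\le|T|\le\nu}\left\{N_T\bar\Phi+\frac{C_T^2}{\kappa\,(W_0-N_TR^2)}\right\},\tag{6}$$

where an empty minimum is $+\infty$. We always have $\Theta_\kappa\ge(n-1)\bar\Phi$. The inequality is strict if the initial graph is connected, because then every $C_T$ is positive.

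**Theorem 1.** *Let Assumption 1 hold. If $V_0<\Theta_1$, then every solution of (3) reaches average consensus.*

*Proof.* Here $\dot p=-Lp$, so $\dot V=-2\|\dot p\|^2$ and $\dot W=-2n\,p^TLp$. By Lemma 2,

$$\sum_{i<j}\Big|\frac d{dt}\Psi(s_{ij})\Big|\le\sqrt{\dot V\dot W}.$$

Integrating and applying the Cauchy–Schwarz inequality gives

$$\sum_{i<j}\big|\Psi(s_{ij}(t))-\Psi(s_{ij}(0))\big|\le\sqrt{(V_0-V(t))(W_0-W(t))}.\tag{7}$$

We have $x(t)=P(t)x(0)$ with $P(t)$ doubly stochastic, and $\int_0^\infty p^TLp\,dt<\infty$. Choose times tending to infinity along which $p^TLp\to0$ and $P(t)\to P$. By Lemma 3, $x^*=Px(0)$ is clustered. If it has one cluster, the nonincreasing function $W$ tends to $0$, and we are done.

Otherwise, let $T$ be a largest cluster. Lemma 1 and (7) give $|T|\le\nu$, $V_0\ge N_T\bar\Phi$, $W_0\ge N_TR^2$ and

$$C_T^2\le(V_0-N_T\bar\Phi)(W_0-N_TR^2).$$

Hence $V_0\ge\Theta_1$, contrary to the hypothesis. ∎

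**Corollary 1.** *Let $l$ be an integer with $1\le l\le n/2$. If $\nu\le n-l$ and $V_0<l(n-l)\bar\Phi$, then every solution of (3) reaches average consensus. For each $l$, the constant $l(n-l)$ cannot be increased.*

*Proof.* If $|T|\le n-l$, then $N_T\ge l(n-l)$, so Theorem 1 applies. Two clusters of sizes $l$ and $n-l$ at distance $R$ form an equilibrium with $\nu=n-l$ and $V_0=l(n-l)\bar\Phi$. ∎

The case $l=1$ is Theorem 4 of [1], now without continuity of $\alpha$.

*Remark 1:* The search over subsets in (6) can be avoided at the price of a smaller threshold. Let $\lambda_2$ be the algebraic connectivity of the graph with weights $\bar\Psi-\Psi(s_{ij}(0))$. Then $C_T\ge\lambda_2|T|(n-|T|)/n$, and this bound depends only on $|T|$.

### B. Consensus under a Local Energy Condition

The following estimate involves only the initial state. Its proof is in the Appendix.

**Proposition 1.** *Suppose (2) holds. If $1\le|T|\le\nu$, $V_0\ge N_T\bar\Phi$ and $W_0\ge N_TR^2$, then*

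$$C_T^2>\tfrac76\,(V_0-N_T\bar\Phi)(W_0-N_TR^2),\qquad \alpha(0)\,C_T^2\ge\tfrac{49}{64}\,(V_0-N_T\bar\Phi)^2.\tag{8}$$

*In particular, (2) implies $V_0<\Theta_{7/6}$.*

**Theorem 2.** *Let Assumption 1 hold. If $E_i(0)<n\bar\Phi/2$ for every $i$, then every solution of (3) reaches average consensus.*

*The constant $1/2$ is optimal for every $\alpha$ and $m$. More precisely, for each $\delta>0$ there are $n$ and an initial state, with a connected graph and $\max_iE_i(0)<(\frac12+\delta)n\bar\Phi$, from which no solution of (3) reaches consensus.*

*Proof.* Since $\Theta_{7/6}\le\Theta_1$, the first statement follows from Proposition 1 and Theorem 1.

For the second, choose $d\in(0,R/2)$ with $\Phi(d^2)<\delta\bar\Phi$. Then choose $l$ with

$$\gamma:=l\,d\,\alpha(4d^2)-2R\alpha(0)>0.$$

Put $n=2l+2$ and $t_0=d/(8n\alpha(0)R)$, and take $e$ with $R-\min\{d/2,\gamma t_0\}<e<R$. On a line, place $l$ agents at $-d$, agent 1 at $0$, agent 2 at $e$, and $l$ agents at $e+d$. The graph is connected, and $E_i(0)\le(l+1)\bar\Phi+l\Phi(d^2)<(\frac12+\delta)n\bar\Phi$.

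The agents stay on the line. Their speeds are at most $n\alpha(0)R$, so each moves at most $d/8$ during $[0,t_0]$. In this period, $(1,2)$ is the only pair from different halves that can interact. Moreover, agents 1 and 2 remain at distances between $d/2$ and $2d$ from the $l$ other agents of their own halves.

Hence $\dot x_2-\dot x_1\ge\gamma$, and the gap between the halves exceeds $R$ at time $t_0$. While the gap exceeds $R$, each half stays in its own convex hull. The gap therefore never decreases again. ∎

*Remark 2:* Condition (2) allows $V_0$ to approach $n^2\bar\Phi/4$, but it forces the initial diameter to be less than $\sqrt2R$ (Step 1 in the Appendix). If $\Phi(d^2)+\Phi(e^2)\ge\bar\Phi$ whenever $d+e\ge R$, it even forces a complete initial graph, and so does (1). Section V gives a step weight and a continuous weight for which this does not happen.

### C. Consensus of Double Integrators

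For (4), define

$$H=\|q\|^2+V,\qquad Q=n\|p+q/k\|^2+nV/k^2.$$

**Theorem 3.** *Let Assumption 1 hold. Every solution of (4) reaches consensus if*

$$H(0)<\min_{1\le|T|\le n-1}\left\{N_T\bar\Phi+\frac{C_T^2}{Q(0)-N_T(R^2+n\bar\Phi/k^2)}\right\}.\tag{9}$$

*Proof.* From $\dot p=q$, $\dot q=-kq-Lp$ and Lemma 2, we obtain

$$\dot H=-2k\|q\|^2,\qquad \dot Q=-\frac{2n}k\,p^TLp,\qquad \sum_{i<j}\Big|\frac d{dt}\Psi(s_{ij})\Big|\le\sqrt{\dot H\dot Q}.$$

Thus (7) holds with $H,Q$ in place of $V,W$. Also, $p$ and $q$ are bounded and $\|q\|^2+p^TLp$ is integrable. By Lemma 3, $(p,q)\to(p^*,0)$ along a sequence of times tending to infinity, with $p^*$ clustered. If $p^*=0$, then $H$ and $Q$ decrease to $0$, which gives consensus.

Otherwise, let $T$ be a largest cluster. Lemma 1(i) and (ii) yield

$$C_T^2\le\big(H(0)-N_T\bar\Phi\big)\big(Q(0)-N_T(R^2+n\bar\Phi/k^2)\big),\tag{10}$$

with both factors nonnegative. This contradicts (9). ∎

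Theorem 5 of [1] assumes $\|v(0)\|^2+V_0<(n-1)\bar\Phi$. This implies (9), since $\|q\|\le\|v\|$.

**Theorem 4.** *Let Assumption 1 and (2) hold. If $v(0)=0$ and $k^2\ge10n\alpha(0)$, then every solution of (4) reaches average consensus.*

*Proof.* The average position is constant. With $y=x+2v/k$, system (4) becomes

$$\dot x=\tfrac k2(y-x),\qquad \dot y=\big(\tfrac k2I-\tfrac2kL\big)x-\tfrac k2y.$$

Its matrix has zero row and column sums. Its off-diagonal entries are nonnegative because $k^2\ge4(n-1)\alpha(0)$. The transition matrix is therefore doubly stochastic. Since $y(0)=x(0)$, we get $x+v/k=(x+y)/2=P(t)x(0)$, where $P(t)$ is half the sum of its four blocks and is again doubly stochastic.

Suppose consensus fails. Passing to a subsequence in the proof of Theorem 3, the clustered limit has the form $x^*=Px(0)$. Hence its largest cluster satisfies $|T|\le\nu$, and $W_0\ge W(x^*)\ge N_TR^2$. Now $H(0)=V_0$ and $Q(0)=W_0+nV_0/k^2$. So (10) and (8) give

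$$C_T^2\le(V_0-N_T\bar\Phi)(W_0-N_TR^2)+\frac n{k^2}(V_0-N_T\bar\Phi)^2<\Big(\frac67+\frac{64}{490}\Big)C_T^2,$$

which is impossible. ∎

## IV. Consensus of Discrete-time Multi-agent Systems

We keep the step restriction $h<1/((n-1)\alpha(0))$ of [1]. It implies that $\eta:=nh\alpha(0)<2$ and that $I-hL$ is doubly stochastic.

**Theorem 5.** *Let Assumption 1 hold, let $0<h<1/((n-1)\alpha(0))$, and put $\kappa=\big(\frac{2+\eta}{2-\eta}\big)^2$. If $V_0<\Theta_\kappa$, then (5) reaches average consensus. In particular, this is the case if (2) holds and $h\le1/(13n\alpha(0))$.*

*Proof.* Put $u=-Lx$, so that $\|u\|^2\le n\alpha(0)\,x^TLx$. By direct expansion for $W$, and by concavity of $\Phi$ for $V$,

$$W(t+1)-W(t)=n\big(-2h\,x^TLx+h^2\|u\|^2\big)\le-(2-\eta)nh\,x^TLx,$$

$$V(t+1)-V(t)\le-2h\|u\|^2+h^2u^TLu\le-(2-\eta)h\|u\|^2.$$

Let $\mathcal D=\sum_{t\ge0}x^TLx$ and $\mathcal U=\sum_{t\ge0}\|u\|^2$. Let $\Delta V$ and $\Delta W$ be the total decreases of $V$ and $W$. Both sums are finite, and

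$$\Delta V\,\Delta W\ge(2-\eta)^2nh^2\mathcal D\,\mathcal U,\qquad \mathcal U\le n\alpha(0)\mathcal D.$$

As in Theorem 1, a subsequence converges to a clustered state $x^*=Px(0)$ with $P$ doubly stochastic.

Write $b_{ij}=\sqrt{a_{ij}s_{ij}}$ and $d_{ij}=h\|u_i-u_j\|$. Concavity of $\Psi$, used at time $t$ and at time $t+1$ respectively, gives

$$\Psi(s_{ij}(t+1))-\Psi(s_{ij}(t))\le2b_{ij}(t)\,d_{ij}(t)+\sqrt{\alpha(0)}\,d_{ij}(t)^2,$$

$$\Psi(s_{ij}(t))-\Psi(s_{ij}(t+1))\le2b_{ij}(t+1)\,d_{ij}(t)+\sqrt{\alpha(0)}\,d_{ij}(t)^2.$$

For each pair, sum over $t$ whichever inequality matches the sign of $\Psi(s^*_{ij})-\Psi(s_{ij}(0))$. Over all pairs and times, $\sum b_{ij}^2=\mathcal D$ and $\sum d_{ij}^2=nh^2\mathcal U$. By Cauchy–Schwarz,

$$\sum_{i<j}|\Psi(s_{ij}^*)-\Psi(s_{ij}(0))|\le2h\sqrt{n\mathcal D\mathcal U}+\sqrt{\alpha(0)}\,nh^2\mathcal U\le(2+\eta)h\sqrt{n\mathcal D\mathcal U}\le\sqrt{\kappa\,\Delta V\Delta W}.$$

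If $x^*$ had two or more clusters, Lemma 1 would give $V_0\ge\Theta_\kappa$. So it has one, and $W\to0$.

Finally, $\eta\le1/13$ gives $\kappa\le(27/25)^2<7/6$, so Proposition 1 applies. ∎

This contains Theorem 8 of [1] for the integral energy (the case $r=0$ there). The constant $1/2$ is optimal in Theorems 4 and 5 as well, since two equal clusters at rest at distance $R$ form an equilibrium with $E_i=n\bar\Phi/2$.

## V. Applications

### A. Applications to Opinion Dynamics

Take the H-K weight $\alpha=1$ on $[0,1)$, so that $\Phi(z)=\min\{z,1\}$. With $n=20l$, place $9l$, $2l$ and $9l$ agents at $0$, $0.7$ and $1.4$ on a line. The graph is not complete, and $V_0=0.2466\,n^2$, so (1) fails by a factor of order $n$.

However, $E_i(0)$ equals $0.499n$ or $0.441n$, and Theorem 2 gives consensus. It still applies after each agent is displaced by less than $1/4000$ in any direction of $\mathbb R^m$, whatever $n$ and $m$ are.

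Monotonicity of the energy and of convex functions does not exclude fragmentation here. Keep $7l$ agents at $0$ and move the others to their common average $14/13$. The result is a two-cluster equilibrium. It is a doubly stochastic image of $x(0)$, and its energy $0.2275\,n^2$ is below $V_0$.

Condition (2) also allows links to break. For $l\ge3$, add two agents at $0.2+\delta$ and $1.2-\delta$. For small $\delta>0$, (2) still holds. The two new agents are linked but share only $2l$ neighbors. They separate at a rate close to $1.6l-2$, so their link breaks. Consensus is reached nevertheless.

### B. Applications to Rendezvous

Take the continuous weight $\alpha(s)=(1-s)_+$. Place three groups of $l$ robots at rest at $0$, $0.53$ and $1.06$, so that $n=3l$. The outer groups cannot sense each other. We have $V_0>0.218\,n^2\bar\Phi$, so the conditions of [1] fail for $l\ge2$.

On the other hand, $\max_iE_i(0)<0.495\,n\bar\Phi$. For $k^2\ge10n$, Theorem 4 gives rendezvous from these positions and from all sufficiently close ones.

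## VI. Conclusion

We have enlarged the energy threshold of [1] for single integrators, damped double integrators and first-order discrete-time agents with a nonincreasing weight of finite range. For continuous-time single integrators, this gives the local criterion (2), whose constant is optimal.

The conditions are sufficient but not necessary, and the constants $10$ and $13$ in Theorems 4 and 5 have not been optimized. Directed graphs and the second-order discrete-time model are not treated. We do not know whether $E_i(0)+E_j(0)<n\bar\Phi$ for all $i\ne j$ suffices for consensus of (3). Both (1) and (2) imply that condition.

## Appendix: Proofs of the Lemmas and the Proposition

*Proof of Lemma 1.* Let $n_1,n_2,\dots$ be the cluster sizes. The number of separated pairs is $\frac12(n^2-\sum_a n_a^2)\ge\frac n2(n-|T|)$, and it is also at least $|T|(n-|T|)$. This proves (i).

For (ii), $\Psi(s_{ij}^*)$ equals $0$ inside $T$ and $\bar\Psi$ between $T$ and its complement.

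For (iii), fix $j\notin T$. The vector $\sum_{i\in T}(x_i^*-x_j^*)$ has norm at least $|T|R$. By Birkhoff's theorem, it is a convex combination of the vectors $\sum_{i\in T}(x_{\pi(i)}(0)-x_{\pi(j)}(0))$, where $\pi$ runs over permutations. One of these has norm at least $|T|R$, so $\nu\ge|T|$. ∎

*Proof of Lemma 2.* Let $J$ be the countable set consisting of $0$ and the jumps of $\alpha$. We claim that, almost everywhere,

$$\tfrac d{dt}\Phi(s_{ij})=a_{ij}\dot s_{ij},\qquad \tfrac d{dt}\Psi(s_{ij})=\sqrt{a_{ij}}\,\dot s_{ij}.$$

Where $s_{ij}\notin J$, this is the chain rule. At almost every time with $s_{ij}\in J$, we have $\dot s_{ij}=0$, and both sides vanish because $\Phi$ and $\Psi$ are Lipschitz.

Now use $\dot s_{ij}=2(p_i-p_j)^T(\dot p_i-\dot p_j)$. Summing gives the formula for $\dot V$. The inequality follows from Cauchy–Schwarz and $\sum_{i<j}\|\dot p_i-\dot p_j\|^2=n\|\dot p\|^2$. ∎

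*Proof of Lemma 3.* If $0<s_{ij}^*<z<R^2$, then eventually $p^TLp\ge a_{ij}s_{ij}\ge\alpha(z)s_{ij}^*/2>0$, a contradiction. ∎

*Proof of Proposition 1.* All quantities refer to time $0$. Replacing $x$ by $x/R$ and $\alpha(s)$ by $R^2\alpha(R^2s)/\bar\Phi$ preserves the hypotheses and (8). We may thus assume $R=\bar\Phi=1$. Put

$$\beta=\sqrt\alpha,\qquad \ell=\Psi(1),\qquad \phi(z)=\min\{z,1\},\qquad K=1-\Phi.$$

Then

$$\Phi\ge\phi,\qquad \Psi\ge\ell\phi,\qquad \ell-\Psi\ge\ell K.\tag{11}$$

The first two inequalities follow from concavity. For the third, $\ell\Phi-\Psi$ vanishes at $0$ and on $[1,\infty)$, and its derivative $\beta(\ell\beta-1)$ is first nonnegative and then nonpositive.

The identity $(r-d)^2=(r^2-1)(1-d^2)+(rd-1)^2$ and the triangle inequality give

$$s_{jl}\ge(s_{ij}-1)(1-s_{il})\qquad\text{whenever } s_{il}\le1\le s_{ij}.\tag{12}$$

By (2), $N_T\le V_0<n^2/4$, which forces $|T|>n/2$. Let $S=\mathcal V\setminus T$, and write

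$$\tau=|T|/n=\tfrac12+\varepsilon,\qquad \sigma=|S|/n=\tfrac12-\varepsilon,\qquad \varepsilon>0.$$

Then $N_T=\sigma\tau n^2$. Set

$$c=\frac{2C_T}{n^2},\qquad y=\frac{2(V_0-N_T)}{n^2},\qquad w=\frac{2(W_0-N_T)}{n^2}.$$

We have $w\ge0$ and $0\le y<\frac12-2\sigma\tau=2\varepsilon^2$. We must show that $c^2>\frac76yw$ and $\alpha(0)c^2\ge\frac{49}{64}y^2$.

**Step 1: the diameter and the weight.** Let $D$ be the diameter, attained by agents $i,j$. Since $\nu\ge1$, we have $D\ge1$. Since $E_i+E_j<n$, some agent has squared distances $a\le b$ to these two with

$$\Phi(a)+\Phi(b)<1.$$

By (11), $a+b<1$, and so $D^2\le2(a+b)<2$. Put $g=\sqrt{D^2-1}\in[0,1)$. We claim that

$$\ell^2\ge g(1+g^2)/2.\tag{13}$$

By (12), $a\ge g^2(1-b)$. Also,

$$a\,\alpha(a)\le\Phi(a)<\int_b^1\alpha\le(1-b)\,\alpha(b).$$

Hence $g\beta(a)\le B$, where $B=\beta(b)$. Let $u=\int_a^b\beta$ and $u'=\int_b^1\beta$. Then

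$$1=\Phi(a)+\int_a^b\alpha+\int_b^1\alpha\le\beta(a)u+2Bu',$$

and therefore $g\le B(u+2u')$. Using $\ell\ge aB+u+u'$ and $u\ge(b-a)B$, we find

$$\ell^2\ge u^2+2aBu+2uu'+4aBu'\ge(a+b)B(u+2u')\ge\tfrac12D^2g.$$

This is (13).

**Step 2: the size of $T$.** Since $|T|\le\nu$, some agent has $|T|$ other agents whose distances to it sum to at least $|T|$. For $0\le r\le D$,

$$r\le\frac{D+g}2\,\phi(r^2)+\frac{D-g}2.$$

For $r\le1$ this is the arithmetic–geometric mean inequality, as $(D+g)(D-g)=1$. For $r\ge1$ the right side equals $D$. Summing over those agents and using (2) and (11) gives

$$\tau<\frac{D+g}4+\frac{D-g}2\,\tau,\qquad\text{that is,}\qquad \varepsilon(2-D+g)<D-1.$$

Multiplying by $D+1$ yields $\varepsilon(1+g+D+Dg-g^2)<g^2$. In particular, $g>0$. Since $D\ge\sqrt2g$, the bracket is at least

$$(1+2\sqrt2)g+(1-g)\big(1-(\sqrt2-1)g\big)>\tfrac{15}4g.$$

Therefore

$$\varepsilon<\tfrac4{15}g,\qquad 4\varepsilon^2<\tfrac27g^2,\qquad \tau<\tfrac{23}{30}.\tag{14}$$

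**Step 3: a lower bound for $c$.** For sets of agents $A,A'$, write $\langle f\rangle_{AA'}=n^{-2}\sum_{i\in A}\sum_{j\in A'}f(s_{ij})$. Define

$$Y=2\langle K\rangle_{ST},\qquad X=2\langle(z-1)_+\rangle_{ST},\qquad I=\langle\phi\rangle_{TT},\qquad Z=\langle\Phi\rangle_{SS}.$$

By (11), $c\ge\ell(Y+I)$. For $i\in S$, condition (2) gives

$$\frac1n\sum_{j\in T}K(s_{ij})>\varepsilon+\frac1n\sum_{j\in S}\Phi(s_{ij}).\tag{15}$$

Summing over $i\in S$, we get $Y>2\sigma\varepsilon+2Z$.

Next, for $i\in S$ and $j,l\in T$,

$$\phi(s_{jl})\ge(s_{ij}-1)_+K(s_{il})+(s_{il}-1)_+K(s_{ij}).$$

Indeed, at most one term on the right is nonzero. That term is at most $1$ because $D^2<2$. It is at most $s_{jl}$ by (12) and $K(z)\le(1-z)_+$.

Summing over $j,l\in T$ and using (15) gives $I\ge\frac{2\varepsilon}n\sum_{j\in T}(s_{ij}-1)_+$. Averaging over $i\in S$ then gives $I\ge\varepsilon X/\sigma$.

For $0\le z\le2$, we have $z\le2\phi(z)\le2\Phi(z)$ and $z-1\le(z-1)_+-K(z)$. Consequently,

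$$w=\langle z\rangle_{TT}+\langle z\rangle_{SS}+2\langle z-1\rangle_{ST}\le2I+2Z+X-Y<\frac\tau\varepsilon I-2\sigma\varepsilon,$$

where we used $2\varepsilon+\sigma=\tau$. Put $\rho=2\sigma(\tau+\varepsilon)=\tau-4\varepsilon^2$. Adding the resulting lower bound for $I$ to $Y>2\sigma\varepsilon$ gives

$$c>\frac{\ell\varepsilon}\tau(\rho+w).\tag{16}$$

We also have $c\ge\ell Y>2\ell\sigma\varepsilon\ge\frac78\ell y$, because $y<2\varepsilon^2$ and $\sigma/\varepsilon>7/8$ by (14). Since $1=\int_0^1\beta^2\le\sqrt{\alpha(0)}\,\ell$, the second inequality in (8) follows.

**Step 4: the first inequality in (8).** If $w=0$, it follows from $c>0$. Let $w>0$. By (16) and $y<2\varepsilon^2$, it suffices to show that

$$F:=\frac{\ell^2(\rho+w)^2}{2w\tau^2}\ge\frac76.$$

Since $z\le D^2\Phi(z)$ on $[0,D^2]$, condition (2) gives

$$w<\tfrac12D^2-2\sigma\tau=w_1,\qquad\text{where } w_1=\tfrac12(g^2+4\varepsilon^2).$$

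By (14), $2w_1<\frac97g^2$ and $\rho>0.48$.

*Case 1: $w_1\le\rho$.* The function $(\rho+w)^2/w$ decreases on $(0,\rho]$, and $\rho+w_1=\tau+\frac12(g^2-4\varepsilon^2)$. By (13) and (14),

$$F\ge\frac{\ell^2}{2w_1}\Big(1+\frac{g^2-4\varepsilon^2}\tau\Big)\ge\frac{7(1+g^2)(1+0.93g^2)}{18g}\ge\frac{7(1+0.96g^2)^2}{18g}.$$

The arithmetic–geometric mean inequality for $\frac13,\frac13,\frac13,z$ gives $(1+z)^2\ge\frac{16}9\sqrt{3z}$. With $z=0.96g^2$, this exceeds $3g$. Thus $F\ge7/6$.

*Case 2: $w_1>\rho$.* Then $g^2>\frac79\cdot0.96>0.74$, so $g>0.86$, and (13) gives $\ell^2>0.74$. Since $(\rho+w)^2\ge4\rho w$,

$$F\ge\frac{2\ell^2\rho}{\tau^2}>\frac{2\cdot0.74\cdot0.48}{0.588}>\frac76.$$

This proves (8). Finally, consider any $T$ with $1\le|T|\le\nu$. Its term in the minimum defining $\Theta_{7/6}$ exceeds $V_0$. This is immediate if $V_0<N_T\bar\Phi$ or $W_0<N_TR^2$, and it follows from (8) otherwise. ∎
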